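# Coded matrix-matrix multiplication with optimal threshold and polynomial condition number via large sub-packetization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded computation protects a distributed matrix product against stragglers, i.e., workers that are slow or fail. Suppose that the two matrices are split into block-columns and that each of $n$ workers stores fractions $1/k_A$ and $1/k_B$ of them. The optimal recovery threshold is then $\tau=k_Ak_B$, which allows for $s=n-\tau$ stragglers. Ramamoorthy and Tang attain this threshold over the reals with worst-case condition number $O(n^{s+5.5})$, and they ask for schemes that remain stable when $s$ is large. We prove that for all $k_A$, $k_B$ and $s\ge1$ there is a real scheme with the same threshold, storage and worker load whose worst-case condition number is at most $n^C$, where $C$ is an absolute constant. We also show that every linear scheme of this form has worst-case condition number at least $\frac17\sqrt{\tau\min(s,\tau)}$, so polynomial growth in $\tau$ is unavoidable. The upper bound is an existence result. The constant $C$ is large, and one of the two matrices must be wide enough to be split into $n^{O(\min(s,\tau))}$ block-columns.

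## I. Introduction

A matrix product that is spread over a cluster is only as fast as the slowest worker whose result is needed. Coded computation [2], [3] removes this dependence on individual workers. The master node sends linear combinations of submatrices of $\mathbf A$ and $\mathbf B$ to each worker, and it recovers $\mathbf A^T\mathbf B$ from the first $\tau$ answers by solving a linear system. Over the reals, the accuracy of this step is governed by the condition number of the system. The set of workers that answer is not known in advance, so all $\binom n\tau$ possible systems must be well conditioned.

Ramamoorthy and Tang [1] evaluate polynomials at rotation matrices. This gives the optimal threshold, real arithmetic at the workers, and a worst-case condition number of $O(n^{s+5.5})$ for $s$ stragglers. The bound is polynomial for constant $s$. When $s$ is a constant fraction of $n$, however, their recovery matrices can be exponentially ill conditioned. Their paper closes by asking for schemes that are stable in this regime.

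In this work we show that such schemes exist, provided that one of the matrices may be split into very many block-columns. The exponent $s+5.5$ is replaced by an absolute constant, while the threshold and the storage fractions are unchanged.

There are two difficulties. First, every recovery matrix is square. A random square matrix is ill conditioned with inverse polynomial probability, which is too large for a union bound over exponentially many sets of workers. Second, $\mathbf A$ and $\mathbf B$ are encoded separately, so each worker must contribute a Kronecker product to the recovery matrix. A well-conditioned erasure code is therefore not sufficient. We take a direct sum of many random codes, of which only a few are ill conditioned for any given set of workers. We then add one fixed perturbation to the encoding of $\mathbf A$, designed so that for every set of workers it repairs the codes that are ill conditioned for that set.

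Section II fixes the model, and Section III discusses earlier work and states our contributions. Section IV constructs and analyzes the scheme. Section V proves the lower bound, Section VI compares the bounds, and Section VII lists open questions. Some proofs are deferred to the Appendix.

## II. Problem Formulation

We use the column-wise model of [1]. Let $[m]=\{0,\dots,m-1\}$. The master node holds $\mathbf A\in\mathbb R^{t\times r_A}$ and $\mathbf B\in\mathbb R^{t\times r_B}$. It splits them into $k_A\ell_A$ and $k_B\ell_B$ equal block-columns $\mathbf A_\alpha$ and $\mathbf B_\beta$, where we assume that $k_A\ell_A\mid r_A$ and $k_B\ell_B\mid r_B$. We refer to $(\ell_A,\ell_B)$ as the *sub-packetization*.

A *scheme* consists of matrices $G_i\in\mathbb R^{\ell_A\times k_A\ell_A}$ and $H_i\in\mathbb R^{\ell_B\times k_B\ell_B}$ for $i\in[n]$. Worker $i$ stores
$$\hat{\mathbf A}_{i,a}=\sum_\alpha G_i(a,\alpha)\mathbf A_\alpha\quad(a\in[\ell_A]),\qquad \hat{\mathbf B}_{i,b}=\sum_\beta H_i(b,\beta)\mathbf B_\beta\quad(b\in[\ell_B]),$$
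and returns all products $\hat{\mathbf A}_{i,a}^T\hat{\mathbf B}_{i,b}$. Its storage fractions are exactly $1/k_A$ and $1/k_B$. Throughout,
$$\tau=k_Ak_B,\qquad s=n-\tau\ge1,\qquad \mu=\min(s,\tau),$$
and $S$ denotes a subset of $[n]$ of size $\tau$.

To decode from the workers in $S$, the master node solves one linear system for each entry position of the blocks $\mathbf A_\alpha^T\mathbf B_\beta$. All these systems have the same *recovery matrix*, which is obtained by stacking $G_i\otimes H_i$ for $i\in S$. This matrix is square, so fewer than $\tau$ workers never suffice. The scheme has the *optimal threshold* $\tau$ if every recovery matrix is invertible.

**Definition 1.** *Worst-case condition number.* For a square matrix $M$, let $\kappa(M)=\sigma_{\max}(M)/\sigma_{\min}(M)$. The worst-case condition number of a scheme is the maximum of $\kappa$ over its $\binom n\tau$ recovery matrices.

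Our goal is a bound on this quantity whose exponent does not grow with $s$.

## III. Background, Related Work and Summary of Contributions

Polynomial codes [3] achieve the threshold $k_Ak_B$ with $\ell_A=\ell_B=1$. Their recovery matrices are real Vandermonde matrices, whose condition numbers are exponential in $\tau$ [4]. Fahim and Cadambe [5] use Chebyshev polynomials and obtain the bound $O(n^{2s})$.

The closest work to ours is [1]. Its Theorem 4 gives the bound $O(q^{q-\tau+5.5})$ for any odd $q\ge n$, with $\ell_A=\ell_B=2$. This is $O(n^{s+5.5})$ for odd $n$. The analysis reduces to square submatrices of the Fourier matrix. Barnett [6] and Shah and Urschel [7] have quantified the exponential ill-conditioning of these submatrices, and their results show that a sharper analysis of that scheme cannot help when $s$ is proportional to $n$.

Random Khatri–Rao product codes [8] perform well in experiments, but come without a polynomial worst-case bound. The convolutional codes of [9] admit a bound that can be computed for a given code, and they need storage fractions above $1/k_A$ and $1/k_B$. Random scalar coefficients do not solve the problem even for $k_B=1$. When $n/\tau$ tends to a constant greater than one, the worst $\tau\times\tau$ submatrix of an $n\times\tau$ Gaussian matrix has an exponentially small singular value; Shmalo [10] determines the rate. Lower bounds for scalar codes appear in the work of Fickus and Mixon [11] on erasure-robust frames.

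Our proof borrows several ideas.

- Lemma 2 is a linear-algebraic version of catalytic computation [12] and amortized branching programs [13]. Its central identity is that of Cook and Mertz [14], in the interpolation form explained by Goldreich [15].
- Replacing an unreliable gate by many copies of it goes back to von Neumann [16].
- Appendix B uses a quantitative form of the Kruskal rank argument for Khatri–Rao products [17]. It also uses the Laplacian of the regularized log-determinant, a standard tool for non-Hermitian random matrices; see [18] for related small singular value estimates.
- We pass from complex to real coefficients by the rotation matrix embedding of [1].

**Table I.** Matrix-matrix schemes with column-wise splitting and threshold $k_Ak_B$.

| Code | Storage fractions | $(\ell_A,\ell_B)$ | Worst-case condition number |
|---|---|---|---|
| Polynomial [3] | $1/k_A,\ 1/k_B$ | $(1,1)$ | $e^{\Omega(\tau)}$ |
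| Chebyshev [5] | $1/k_A,\ 1/k_B$ | $(1,1)$ | $O(n^{2s})$ |
| Convolutional [9] | larger | variable | computable bound |
| Rotation [1], $n$ odd | $1/k_A,\ 1/k_B$ | $(2,2)$ | $O(n^{s+5.5})$ |
| Theorem 2, $k_A\ge k_B$ | $1/k_A,\ 1/k_B$ | $(n^{O(\mu)},1)$ | $\le n^{C}$ |
| Every scheme (Theorem 3) | $1/k_A,\ 1/k_B$ | arbitrary | $\ge\sqrt{\tau\mu}/7$ |

### A. Summary of contributions

- For every $k_A$, $k_B$ and $s\ge1$, we prove the existence of a real matrix-matrix scheme with optimal threshold, exact storage fractions and worst-case condition number at most $n^C$ (Theorem 2). Its sub-packetization is at most $n^{C\mu}$ on one matrix and $1$ on the other. To our knowledge, no polynomial bound was known for matrix-matrix multiplication with this threshold and storage when $s$ is proportional to $n$.
- We prove the lower bound $\sqrt{\tau\mu}/7$ for every scheme in the model of Section II, whatever its sub-packetization (Theorem 3). Thus, when $n$ is polynomial in $\tau$, Theorem 2 is optimal up to the value of the exponent.

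## IV. A Numerically Stable Scheme for Any Number of Stragglers

Except in the statement of Theorem 2, we assume in this section and in the Appendix that $k_A\ge\max(k_B,2)$.

We write $\mathrm{poly}(n)$ for a quantity bounded by $n^c$ with $c$ an absolute constant. The notation $X\lesssim Y$ means $X\le\mathrm{poly}(n)\,Y$. Arrays of unknowns or observations carry the Frobenius norm, while coefficient matrices and linear maps carry the operator norm. The superscripts $*$ and $+$ denote the adjoint and the pseudoinverse, and $e_\alpha$ is a standard basis column. Given $S$, we set $x_i=1$ for $i\in S$ and $x_i=0$ otherwise.

We take $H_i=b_i^T$ for real unit vectors $b_i\in\mathbb R^{k_B}$. Until the last step, the $G_i$ are allowed to be complex. Arrange the unknowns of one linear system in a matrix $V$, with $V(\alpha,\beta)$ an entry of $\mathbf A_\alpha^T\mathbf B_\beta$. The recovery matrix then represents the map
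$$\mathcal G_S(V)=(G_iVb_i)_{i\in S}.\tag{1}$$
Other families of matrices $(J_i)$ and $(K_i)$ define maps $\mathcal J_S$ and $\mathcal K_S$ in the same way. Note that the encoder of $\mathbf A$ can only multiply $V$ *on the left*, and only by matrices that do not depend on $S$.

We fix vectors $b_i$ as in the following lemma, which is proved in Appendix A.

**Lemma 1.** Let $j_0=\lceil k_B/2\rceil$ and $h=k_B+j_0-1$. Then $h\le\tau/2$, and there are unit vectors $b_0,\dots,b_{n-1}\in\mathbb R^{k_B}$ with the following properties.

(a) For every $\mathcal I\subseteq[n]$ of size $h$ and every $z\in\mathbb C^{k_B}$, we have $\|z\|^2\lesssim\sum_{i\in\mathcal I}|z^Tb_i|^2$.

(b) Each $b_i$ is at distance $\gtrsim1$ from the span of any $j_0-1$ of the others.

(c) Let $N_i=I-b_ib_i^T$. For every $S$ and every $X\in\mathbb C^{k_B\times k_B}$,
$$\min_{\zeta\in\mathbb C}\|X-\zeta I\|^2\lesssim\sum_{i\in S}\|N_iXb_i\|^2 .$$

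Our building block is a small code with an input and an output. Solving its equations tests whether a given worker has answered, and multiplies the input *on the right*. Put $\ell_0=2n^2$.

**Definition 2.** *Cell.* A *label* is a pair $(i_0,\Lambda)$ with $i_0\in[n]$, $\Lambda\in\mathbb R^{k_B\times k_B}$ and $\|\Lambda\|\le1$. A *cell* with this label consists of matrices $G_i\in\mathbb C^{\ell_0\times k_A\ell_0}$ and $J_i\in\mathbb C^{\ell_0\times1}$ for $i\in[n]$, together with $R\in\mathbb C^{1\times k_A\ell_0}$. We require that for every $S$ the map $\mathcal G_S$ is invertible and
$$R\,\mathcal G_S^{-1}\mathcal J_S(u)=x_{i_0}\,u\Lambda\qquad\text{for all }u\in\mathbb C^{1\times k_B}.\tag{2}$$

**Example 1.** The mechanism behind (2) is easy to see for $k_B=1$. Take generic vectors $\gamma_i\in\mathbb C^\tau$. For $i\in S$, impose the equation $\gamma_i^Tv=u$ if $i=i_0$, and $\gamma_i^Tv=0$ otherwise. If $i_0\in S$, then $\gamma_{i_0}^Tv=u$. If $i_0\notin S$, then $v=0$. In both cases $\gamma_{i_0}^Tv=x_{i_0}u$.

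The next result handles the Kronecker product constraint. It is proved in Appendices B and C.

**Theorem 1.** For every label there is a random cell with that label such that all its matrices have norm $\lesssim1$ and
$$\mathbb E\,\|\mathcal G_S^{-1}\|^{3/2}\lesssim1\qquad\text{for every }S.$$

The idea of the scheme is as follows. In a large collection of independent cells, at most $n$ are ill conditioned for any given $S$. Their unknowns can be read from a short linear sketch of all the unknowns. A small map $\mathcal F_S$ that feeds this sketch back into the equations would repair them, but the encoder does not know $S$. We therefore compute $\mathcal F_S$ by a circuit whose gates are $u\mapsto x_iu\Lambda$, and we realize each gate by averaging the outputs of many cells. These are the same cells that the circuit repairs. The analysis shows that the errors caused by this circularity are small.

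### A. Computing maps that depend on the stragglers

Let $p$ be a prime. A *register* is a complex matrix with $k_B$ columns whose rows are indexed by $\mathbb F_p^\mu$. A tuple of $d$ registers can also be viewed as $p^\mu$ matrices of size $d\times k_B$, which we call its *layers*. A map defined on a single layer is applied to every layer separately; this does not change its norm.

In the next lemma, $r$ and $w$ are the input and output of a circuit, and $u_g$ and $y_g$ are the input and output of its gate $g$. The gates are allowed to make errors.

**Lemma 2.** Let $d,d'\lesssim1$. There are a prime $p\lesssim1$, an integer $T\lesssim1$ and labels $(i_g,\Lambda_g)$, $g\in[T]$, with the following property.

Let $\mathcal F_S:\mathbb C^{d\times k_B}\to\mathbb C^{d'\times k_B}$ be arbitrary linear maps of norm at most $2$, one for each $S$. Then there is a map $(r,y)\mapsto(u,w)$, where $r,y,u,w$ consist of $d,T,T,d'$ registers, that is a left multiplication of the stacked registers by a fixed matrix of norm $\lesssim1$. For all $S$, $r$ and $y$, it satisfies
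$$\|u\|+\|w\|\lesssim\|r\|+\|E\|,\qquad \|w-\mathcal F_Sr\|\le\tfrac14\|r\|+\mathrm{poly}(n)\|E\|,\tag{3}$$
where $E=(E_g)_{g\in[T]}$ and $E_g=y_g-x_{i_g}u_g\Lambda_g$.

*Proof.* Let $M=dd'k_B^2$, let $p$ be the least prime above $\max(n^2,8\pi M)$, and let $\omega=e^{2\pi\mathrm i/p}$. Put
$$a_i=(i,i^2,\dots,i^\mu)\in\mathbb F_p^\mu,\qquad a(S)=\sum_{i\in S}a_i .$$

*Interpolation.* We claim that every $\mathbb F_p$-valued function of $S$ has the form $f(a(S))$ for a polynomial $f$ of degree less than $n^2$. Let $S^\circ=S$ if $\tau\le s$, and $S^\circ=[n]\setminus S$ otherwise, so that $|S^\circ|=\mu$. The first $\mu$ power sums of $S^\circ$ are affine functions of $a(S)$. By Newton's identities, $\prod_{j\in S^\circ}(i-j)$ is a polynomial of degree at most $\mu$ in $a(S)$. For a fixed set $S_0$, the product of these polynomials over $i\in[n]\setminus S_0^\circ$ is nonzero exactly when $S=S_0$. Its degree is at most $\mu(n-\mu)<n^2$, and linear combinations give the claim.

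Each of the $M$ matrix entries of $\mathcal F_S$ has modulus at most $2$, so it is a sum of two numbers of modulus one. Round these to $p$-th roots of unity. This changes $\mathcal F_S$ by at most $2\pi M/p\le1/4$ in norm. The rounded map is a sum of $2M$ terms of the form
$$r\longmapsto\omega^{f(a(S))}\,e_{\alpha'}e_\alpha^T\,r\,e_\beta e_{\beta'}^T,\qquad \deg f<n^2,\tag{4}$$
with two terms for each $(\alpha,\alpha',\beta,\beta')$.

*Factoring the phase.* For $a\in\mathbb F_p^\mu$, let $P_a$ be the permutation matrix that acts on a register by $(P_az)(v)=z(v+a)$. For $1\le j\le n^2$, let $c_j=(-1)^{j-1}\binom{n^2}{j}$, and let $D_j$ be the diagonal matrix with entries $\omega^{c_jf(jv)}$, $v\in\mathbb F_p^\mu$. The finite difference of order $n^2$ of $f$ vanishes, so $\sum_jc_jf(a+jv)=f(a)$ for all $a$ and $v$. The matrix $P_{a/j}D_jP_{-a/j}$ is diagonal with entries $\omega^{c_jf(a+jv)}$. Therefore
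$$\omega^{f(a(S))}I=\prod_{j=1}^{n^2}P_{a(S)/j}\,D_j\,P_{-a(S)/j},\qquad P_{\pm a(S)/j}=\prod_{i\in[n]}\bigl(I+x_i(P_{\pm a_i/j}-I)\bigr).\tag{5}$$

*The circuit.* Each term (4) gets its own gates and a working register $z$. Start with $n$ gates labeled $(i,e_\beta e_{\beta'}^T)$, $i\in[n]$, all with input $u_g=r_\alpha$. Set $z=\tau^{-1}\sum_gy_g$, where the sum is over these gates. Then go through the factors in (5) from right to left.

- For a factor $D_j$, replace $z$ by $D_jz$.
- For a factor $I+x_i(P-I)$, introduce a gate labeled $(i,I)$ with input $u_g=z$, and replace $z$ by $z+(P-I)y_g$.

Finally, add $z$ to $w_{\alpha'}$. There are $T=2M(n+2n^3)$ gates, and their labels do not depend on the maps $\mathcal F_S$. Every step is a left multiplication that does not depend on $S$. At all times $\|z\|\le2\sum_g\|y_g\|$, so the whole map has norm $\lesssim1$.

To prove (3), substitute $y_g=x_{i_g}u_g\Lambda_g+E_g$. Since $\sum_ix_i=\tau$, the initial value of $z$ is $r_\alpha e_\beta e_{\beta'}^T+\tau^{-1}\sum_gE_g$. Each later step applies the corresponding unitary factor of (5), and a gate adds an error of norm at most $2\|E_g\|$. Hence $z$ always lies within $2\sum_g\|E_g\|$ of its error-free value. That value has norm at most $\|r\|$, and at the end it equals $\omega^{f(a(S))}r_\alpha e_\beta e_{\beta'}^T$. Summing over the gates and over the terms (4) gives (3). ∎

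### B. Choosing the cells

Apply Lemma 2 with $d=n^3k_A\ell_0$ and $d'=n^4\ell_0$. This fixes $p$, $T$ and the labels. Let $\lambda=n^{C_0}$, where the positive integer $C_0$ is chosen at the end. *None of the exponents hidden in $\lesssim$ or $\mathrm{poly}(n)$ depends on $C_0$.*

We use $\lambda^9$ cells for each gate. They are indexed by $c\in[T]\times[\lambda^9]$, and $g(c)$ denotes the first coordinate of $c$. Cell $c$ has the label of gate $g(c)$ and matrices $G_{c,i}$, $J_{c,i}$, $R_c$. When $S$ is fixed, we write $\mathcal G_c$ and $\mathcal J_c$ for its maps (1).

**Claim 1.** Suppose that $n$ is large enough in terms of $C_0$. One can choose cells whose matrices have norm $\lesssim1$, signs $\xi_c,\eta_c\in\{\pm1\}$, and unit vectors $\phi_c\in\mathbb R^{n^3}$ with $|\phi_c^T\phi_{c'}|\le1/(2n)$ for $c\ne c'$, so that the following holds. For every $S$, the cells can be divided into at most $n$ *bad* cells and the remaining *good* cells such that
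$$\sum_{c\text{ good}}\|\mathcal G_c^{-1}\|^2\lesssim\lambda^{12},\tag{6}$$
and such that each of the following maps has norm $\lesssim\lambda^6$:
$$\Sigma_1=\sum_{c\text{ good}}\xi_c\,\phi_ce_{g(c)}^T\otimes\mathcal G_c^{-1}\mathcal J_c,\qquad
\Sigma_2=\sum_{c\text{ good}}\xi_c\eta_c\,\phi_c\phi_c^T\otimes\mathcal G_c^{-1},\qquad
\Sigma_3=\sum_{c\text{ good}}\eta_c\,e_{g(c)}\phi_c^T\otimes R_c\mathcal G_c^{-1}.$$

*Proof.* Give the $\phi_c$ independent uniform entries $\pm n^{-3/2}$. By Hoeffding's inequality, the condition on their inner products fails with probability at most $(T\lambda^9)^2e^{-n/8}$. This is less than one for large $n$, so we can fix suitable vectors.

Next draw the cells independently from Theorem 1, and let $Q\lesssim1$ bound the moments in that theorem. Put
$$\theta=(QT)^{2/3}\lambda^6,\qquad Y_c=\min\bigl(1,\|\mathcal G_c^{-1}\|^2/\theta^2\bigr).$$
Then $\mathbb EY_c\le Q\theta^{-3/2}=1/(T\lambda^9)$. Since $e^Y\le1+2Y$ on $[0,1]$, we get $\mathbb E\exp(\sum_cY_c)\le e^2$, and so $\Pr[\sum_cY_c>n]\le e^{2-n}$. For $n\ge7$ we have $2^ne^{2-n}<1$. We can therefore fix cells with $\sum_cY_c\le n$ for all $S$. Call $c$ bad if $\|\mathcal G_c^{-1}\|>\theta$. There are at most $n$ bad cells, and the sum in (6) is at most $n\theta^2$.

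Finally, draw the signs independently and uniformly. On one layer, each $\Sigma_j$ has $\mathrm{poly}(n)$ entries. Each entry is a sum of independent signs times coefficients whose Euclidean norm is $\lesssim\lambda^6$, by (6). By Hoeffding's inequality, its modulus exceeds $n$ times that norm with probability at most $4e^{-n^2/4}$. A union bound over all entries and all $S$ completes the proof. ∎

We can now define the repairing maps. Fix $S$, and let $\mathcal B$ be its set of bad cells. Write an array $w$ with $d'$ rows as $(w_{j,i})_{j\in[n^3],\,i\in[n]}$, with blocks of $\ell_0$ rows, and put
$$\mathcal Pw=(w_{j,i}b_i)_{j\in[n^3],\,i\in S}.$$
The $b_i$ are unit vectors, so $\mathcal P\mathcal P^*=I$. For $V_{\mathcal B}=(V_c)_{c\in\mathcal B}$ with $V_c\in\mathbb C^{k_A\ell_0\times k_B}$, define
$$\Xi V_{\mathcal B}=\sum_{c\in\mathcal B}\xi_c\,\phi_c\otimes V_c,\qquad \Psi w=\bigl(\eta_c(\phi_c^T\otimes I)\mathcal Pw\bigr)_{c\in\mathcal B}.$$
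By Gershgorin's theorem, the eigenvalues of $\Xi^*\Xi$ and of $\Psi\Psi^*$ lie in $[1/2,3/2]$.

The map $\mathcal D=\bigoplus_{c\in\mathcal B}\mathcal G_c$ is square. Let $\mathcal D=\Omega(\mathcal D^*\mathcal D)^{1/2}$ be its polar decomposition, with $\Omega$ unitary. We set $\mathcal F_S=\Psi^+\Omega\,\Xi^+$, and $\mathcal F_S=0$ if $\mathcal B$ is empty. Then
$$\|\mathcal F_S\|\le2,\qquad \Psi\mathcal F_S\Xi=\Omega,\qquad \|(\mathcal D+\lambda^{-7}\Omega)V_{\mathcal B}\|\ge\lambda^{-7}\|V_{\mathcal B}\|.\tag{7}$$

### C. Distributed Matrix-Matrix Multiplication

The unknown matrix is $V=(V_c)_c$, where each $V_c$ has $p^\mu$ layers of size $k_A\ell_0\times k_B$. We specify the encoding matrix $\bar G_i$ of worker $i$ through its action on $V$.

> **Algorithm 1.** Encoding matrices for $\mathbf A$.
>
> **Input:** the cells, signs and vectors of Claim 1, and the map of Lemma 2 for the family $(\mathcal F_S)$ defined above.
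>
> **Output:** matrices $\bar G_i$ with $p^\mu T\lambda^9\ell_0$ rows and $k_A$ times as many columns.
>
> 1. Form the sketch $r=\sum_c\xi_c\,\phi_c\otimes V_c$.
> 2. Form the gate outputs $y_g=\lambda^{-1}\sum_{c:\,g(c)=g}R_cV_c$ for $g\in[T]$.
> 3. Obtain $(u,w)$ from $(r,y)$ by the map of Lemma 2.
> 4. For every worker $i$ and every cell $c$, set
> $$(\bar G_iV)_c=G_{c,i}V_c-\lambda^{-8}J_{c,i}u_{g(c)}+\lambda^{-7}\eta_c\sum_{j\in[n^3]}\phi_c(j)\,w_{j,i}.$$

Every step is a left multiplication that does not depend on which workers answer. Hence the algorithm does define matrices $\bar G_i$.

**Theorem 2.** There is an absolute constant $C$ with the following property. For all integers $k_A\ge k_B\ge1$ and $n>k_Ak_B$, there is a real scheme with storage fractions $1/k_A$ and $1/k_B$, threshold $k_Ak_B$, and worst-case condition number at most $n^C$. It has $\ell_B=1$ and $\ell_A\le n^{C\min(s,\tau)}$.

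The case $k_A<k_B$ follows by exchanging the roles of $\mathbf A$ and $\mathbf B$.

*Proof.* If $k_A=1$, replication has condition number $1$. Suppose then that $k_A\ge2$, and for now that $n$ is large. We use Algorithm 1.

Fix $S$ and $V$, and let $z=(\bar G_iVb_i)_{i\in S}$ be the observations. The part of $z$ that belongs to cell $c$ is
$$z_c=\mathcal G_cV_c-\lambda^{-8}\mathcal J_cu_{g(c)}+\lambda^{-7}\eta_c(\phi_c^T\otimes I)\mathcal Pw.\tag{8}$$
We will show that $\|V\|\lesssim\lambda^7\|z\|$ and $\|z\|\lesssim\lambda^2\|V\|$. Write $\Delta=\|V_{\mathcal B}\|$. Also write $r=\Xi V_{\mathcal B}+r'$, where $r'$ is the contribution of the good cells.

*Good cells.* For good $c$, equation (8) gives
$$V_c=\mathcal G_c^{-1}z_c+\lambda^{-8}\mathcal G_c^{-1}\mathcal J_cu_{g(c)}-\lambda^{-7}\eta_c(\phi_c^T\otimes\mathcal G_c^{-1})\mathcal Pw.\tag{9}$$
It follows that
$$r'=\sum_{c\text{ good}}\xi_c\,\phi_c\otimes\mathcal G_c^{-1}z_c+\lambda^{-8}\Sigma_1u-\lambda^{-7}\Sigma_2\mathcal Pw .$$
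We bound the first sum by (6) and the Cauchy–Schwarz inequality, and the other two terms by Claim 1. We bound $V_{\rm good}=(V_c)_{c\text{ good}}$ by (9) and (6). The result is
$$\|r'\|+\|V_{\rm good}\|\lesssim\lambda^6\|z\|+\lambda^{-1}(\|u\|+\|w\|).\tag{10}$$

*Gate errors.* Let $n_g\le n$ be the number of bad cells of gate $g$. Substitute (9) into the definition of $y_g$. By (2), each of the $\lambda^9-n_g$ good cells of this gate contributes the term $\lambda^{-9}x_{i_g}u_g\Lambda_g$. Hence, with both sums restricted to $g(c)=g$,
$$E_g=\lambda^{-1}\sum_{c\text{ bad}}R_cV_c+\lambda^{-1}\sum_{c\text{ good}}R_c\mathcal G_c^{-1}z_c-n_g\lambda^{-9}x_{i_g}u_g\Lambda_g-\lambda^{-8}(\Sigma_3\mathcal Pw)_g .$$
Therefore
$$\|E\|\lesssim\lambda^{-1}\Delta+\lambda^5\|z\|+\lambda^{-2}(\|u\|+\|w\|).\tag{11}$$
By (3), we have $\|u\|+\|w\|\lesssim\Delta+\|r'\|+\|E\|$. Insert (10) and (11). If $C_0$ is a sufficiently large absolute constant, the coefficient of $\|u\|+\|w\|$ on the right is at most $1/2$. Absorbing this term, and then using (10) and (11) again, we obtain
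$$\|u\|+\|w\|\lesssim\Delta+\lambda^6\|z\|,\qquad \|r'\|+\|E\|+\|V_{\rm good}\|\lesssim\lambda^{-1}\Delta+\lambda^6\|z\|.\tag{12}$$

*Bad cells.* By (7),
$$\Psi w-\Omega V_{\mathcal B}=\Psi(w-\mathcal F_Sr)+\Psi\mathcal F_Sr'.$$
Since $\|\Psi\|\,\|\Xi\|\le3/2$, the second inequality in (3) gives
$$\|\Psi w-\Omega V_{\mathcal B}\|\le\tfrac38\Delta+\mathrm{poly}(n)(\|r'\|+\|E\|).\tag{13}$$
The equations (8) for $c\in\mathcal B$ can be written as
$$(\mathcal D+\lambda^{-7}\Omega)V_{\mathcal B}=z_{\mathcal B}+\lambda^{-8}(\mathcal J_cu_{g(c)})_{c\in\mathcal B}-\lambda^{-7}(\Psi w-\Omega V_{\mathcal B}).$$
Take norms and multiply by $\lambda^7$. Then (7), (12) and (13) give
$$\Delta\le\lambda^7\|z\|+\tfrac38\Delta+\mathrm{poly}(n)\bigl(\lambda^{-1}\Delta+\lambda^6\|z\|\bigr).$$
We now fix $C_0$ so large that, in addition, the total coefficient of $\Delta$ on the right is at most $1/2$. Then $\Delta\lesssim\lambda^7\|z\|$. Together with (12), this gives $\|V\|\lesssim\lambda^7\|z\|$. In particular, the square recovery matrix is invertible.

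*Largest singular value.* By the Cauchy–Schwarz inequality, $\|r\|+\|y\|\lesssim\lambda^{9/2}\|V\|$. The map of Lemma 2 has norm $\lesssim1$, so the same bound holds for $\|u\|+\|w\|$. Summing the squares of (8) over the $T\lambda^9$ cells gives
$$\|z\|\lesssim\|V\|+\lambda^{9/2-7}(\|u\|+\|w\|)\lesssim\lambda^2\|V\|.$$
Thus the condition number is $\lesssim\lambda^9=n^{9C_0}$ for every $S$.

*Real coefficients.* As in [1], replace each entry $\alpha+\mathrm i\beta$ of $\bar G_i$ by the scaled rotation matrix $\begin{pmatrix}\alpha&-\beta\\ \beta&\alpha\end{pmatrix}$. Because $b_i$ is real, the new recovery matrix represents the same linear map, written in real and imaginary parts. Its condition number is therefore unchanged. The real scheme has $\ell_A=2p^\mu T\lambda^9\ell_0=n^{O(\mu)}$.

This proves the theorem for all $n$ above an absolute constant. Only finitely many triples $(n,k_A,k_B)$ remain. For these we use the polynomial code [3] and increase $C$. ∎

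**Remark 1.** The moment in Theorem 1 has order greater than one, and this is why the cells are complex. It makes the sums in Claim 1 of size $\lambda^6$, although each gate has $\lambda^9$ cells. The scalings $\lambda^{-7}$ and $\lambda^{-8}$ in Algorithm 1 lie in the resulting gap.

**Complexity Analysis:** Each worker multiplies a real $(r_A/k_A)\times t$ matrix by a real $t\times(r_B/k_B)$ matrix, exactly as in [1]. Without using any structure, encoding costs $O(nt(\ell_Ar_A+r_B))$ and decoding costs $O((\tau\ell_A)^3+r_Ar_B\tau\ell_A)$. The decoder only solves the recovery system, and it does not need to identify the bad cells. We do not claim that the encoding matrices can be found efficiently.

## V. A Lower Bound for Arbitrary Sub-packetization

We next show that no amount of splitting removes the polynomial growth.

**Theorem 3.** Every scheme in the model of Section II has worst-case condition number $\kappa\ge\frac17\sqrt{\tau\mu}$.

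*Proof.* We may assume that $\tau\ge2$ and $\kappa<\infty$. Keep only $\tau+\mu\le2\tau$ of the workers, and put $\ell=\ell_A\ell_B$. For a set $\mathcal I$ of these workers, let $M_{\mathcal I}$ be the stack of the blocks $G_i\otimes H_i$, $i\in\mathcal I$. Let $M$ be the stack of all $\tau+\mu$ blocks.

The workers can be divided into at most six groups of size at most $\tau/2$. One of these groups, say $\mathcal I_0$, satisfies $\|M_{\mathcal I_0}\|\ge\|M\|/\sqrt6$. Hence
$$\|MM_S^{-1}\|\le\sqrt6\,\kappa\qquad\text{whenever }S\supseteq\mathcal I_0.\tag{14}$$
Among these sets, choose $S$ to minimize $|\det M_S|$. Let $K$ be the submatrix of $MM_S^{-1}$ with block rows $j\notin S$ and block columns $i\in S\setminus\mathcal I_0$. It has $\mu$ block rows and at least $\tau/2$ block columns. Each of its $\ell\times\ell$ blocks satisfies
$$|\det K_{ji}|=\frac{|\det M_{(S\setminus\{i\})\cup\{j\}}|}{|\det M_S|}\ge1 .$$

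Choose $(j,i)$ to minimize this determinant, and call the minimum $\delta^\ell$, so that $\delta\ge1$. Let $K_{\cdot i}$ and $K_{j\cdot}$ be the corresponding block column and block row. By Minkowski's determinant inequality,
$$\det(K_{\cdot i}^TK_{\cdot i})^{1/\ell}\ge\mu\delta^2,\qquad \det(K_{j\cdot}K_{j\cdot}^T)^{1/\ell}\ge\tau\delta^2/2 .$$
The matrix $W=K_{\cdot i}K_{ji}^{-1}K_{j\cdot}$ has rank $\ell$. By these inequalities, the geometric mean of its nonzero singular values is at least $\delta\sqrt{\tau\mu/2}$. Hence $\|W\|\ge\sqrt{\tau\mu/2}$.

On the other hand, $K-W$ vanishes in block row $j$ and in block column $i$. By block elimination, its other blocks form a submatrix of $MM_{S'}^{-1}$, where $S'=(S\setminus\{i\})\cup\{j\}$. Applying (14) to $S$ and $S'$ gives $\|W\|\le2\sqrt6\,\kappa$. Thus $\kappa\ge\sqrt{\tau\mu}/(4\sqrt3)\ge\sqrt{\tau\mu}/7$. ∎

## VI. Comparisons

Let $n$ be odd and $\tau=(n+1)/2$, and consider the rotation scheme of [1] with $q=n$. If the first $\tau$ workers answer, its recovery matrix is unitarily equivalent to a block diagonal matrix. One of the blocks is a contiguous $\tau\times\tau$ submatrix of the $n$-point Fourier matrix. By [7, Corollary 1.3], the logarithm of the condition number of this block is $2\mathsf Gn/\pi-\frac12\log n+O(1)$, where $\mathsf G$ is Catalan's constant. The worst-case condition number therefore exceeds $1.79^n$ for large $n$. For the same parameters, Theorems 2 and 3 place the best possible value between $\Omega(n)$ and $n^C$. In terms of precision, the loss is of order $\log n$ digits instead of order $n$.

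Our comparison is asymptotic, and we report no experiments. We have not optimized $C$, and the value that follows from the proof is large. Theorem 2 improves on the bound of [1] once $s$ exceeds an absolute constant. For few stragglers, or for matrices of practical width, the rotation scheme with its sub-packetization of two remains the appropriate choice.

## VII. Conclusions and Future Work

We have shown that, with column-wise splitting and large sub-packetization, coded matrix-matrix multiplication can have the optimal threshold, exact storage fractions and a polynomial worst-case condition number for any number of stragglers.

Two questions remain. The first is to determine the best exponent, which lies between $1$ and $C$ when $s$ and $\tau$ are proportional. The second is whether a polynomial condition number can be achieved in that regime with polynomial sub-packetization. In our scheme, the only superpolynomial factor in $\ell_A$ is the number $p^\mu$ of layers used in Lemma 2.

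## Appendix

### A. Proof of Lemma 1

If $k_B\le2$, then $h=k_B\le\tau/2$ because $k_A\ge2$. Otherwise $k_A\ge3$, and $h\le3k_B/2\le\tau/2$.

*Parts (a) and (b).* Let $M$ be a $q\times q'$ matrix, $q'\le q\le n$, with independent entries uniform on $[-1,1]$. Let $0<\delta\le1$. The set $\{z\in\mathbb R^{q'}:\|z\|_\infty=1\}$ contains a $\delta$-net for the sup norm with at most $2q'(3/\delta)^{q'-1}$ points. If some $z$ in this set satisfies $\|Mz\|_\infty\le\delta$, then some net point $z'$ satisfies $\|Mz'\|_\infty\le2n\delta$. The coordinates of $Mz'$ are independent and have densities at most $1/2$. The probability that such a $z$ exists is therefore at most
$$2n(3/\delta)^{q'-1}(2n\delta)^q\le(12n^2)^q\,\delta^{\,q-q'+1}.$$

Draw $n$ vectors independently and uniformly from $[-1,1]^{k_B}$. Apply this estimate to every $h$ of them taken as rows, and to every $j_0$ of them taken as columns. In both cases $q-q'+1\ge j_0$ and $q\le3j_0$, and there are at most $n^{3j_0}$ subsets. The total failure probability is at most $2((12n^3)^3\delta)^{j_0}$, which is less than one for $\delta=(12n^3)^{-3}/3$.

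For a successful draw, all these matrices have smallest singular value $\gtrsim1$, and the vectors have lengths in $[\delta,\sqrt n]$. Normalizing the vectors gives (a) and (b).

*Part (c).* By separating real and imaginary parts, we may take $X$ real. Put $\rho^2=\sum_{i\in S}\|N_iXb_i\|^2$ and $d_i=b_i^TXb_i$. Subtracting a multiple of $I$ from $X$ does not change $\rho$, so we may assume that $0$ is a median of $(d_i)_{i\in S}$. We show that $\|X\|\lesssim\rho$.

Let $W$ have columns $b_i$, $i\in S$. Let $D=\mathrm{diag}(d_i)$ and $\Pi=W^+W$. Then $\|XW-WD\|_F=\rho$ and $W(I-\Pi)=0$, and $\|W^+\|\lesssim1$ by (a). It follows that $\|\Pi D(I-\Pi)\|_F\lesssim\rho$. Every real diagonal matrix $D'=\mathrm{diag}(d_i')$ satisfies
$$2\|\Pi D'(I-\Pi)\|_F^2=\|\Pi D'-D'\Pi\|_F^2=\sum_{i,j}\Pi_{ij}^2(d_i'-d_j')^2 .$$
Write $D=D_+-D_-$ in terms of its positive and negative parts. Taking either part is a $1$-Lipschitz function of the entries, so $\|\Pi D_\pm(I-\Pi)\|_F\lesssim\rho$. With $X_\pm=WD_\pm W^+$, this gives
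$$\|WD_\pm-X_\pm W\|=\|W\Pi D_\pm(I-\Pi)\|\lesssim\rho .$$
At least $\tau/2\ge h$ columns of $WD_\pm$ are zero, so (a) gives $\|X_\pm\|\lesssim\rho$. Hence $\|WD_\pm\|\lesssim\rho$, and so $\|XW\|\lesssim\rho$. A last application of (a) gives $\|X\|\lesssim\rho$. ∎

### B. Completing a tall system by random columns

**Lemma 3.** Let $d_0\le n^2$, and let $K_i\in\mathbb C^{\ell_0\times d_0}$, $i\in[n]$, be fixed matrices of norm $\lesssim1$. Let $F_i\in\mathbb C^{\ell_0\times(k_A\ell_0-d_0)}$ have independent standard complex Gaussian entries, and put $G_i=[K_i\ \ F_i]$.

There is an event $\mathcal E$ of probability at least $1/2$, depending only on the $F_i$, on which $\|F_i\|\lesssim1$ for all $i$, with the following property. If $0<\sigma_0\le\min(1,\sigma_{\min}(\mathcal K_S))$, then
$$\Pr[\sigma_{\min}(\mathcal G_S)\le\varepsilon\mid\mathcal E]\lesssim(\varepsilon/\sigma_0)^2\qquad\text{for all }\varepsilon>0 .$$

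*Proof.* Let $\mathcal E$ be the event that both of the following hold.

(i) $\sum_i\|F_i\|_F^2\le4nk_A\ell_0^2$.

(ii) In the stack of any $k_A-1$ or fewer of the $F_i$, each row is at distance at least $1/2$ from the span of the other rows.

By Markov's inequality, (i) fails with probability at most $1/4$. Each distance in (ii) is the norm of a standard complex Gaussian vector of dimension at least $\ell_0-d_0\ge n^2$, so it is below $1/2$ with probability at most $4^{-n^2}$. There are at most $2^nn\ell_0$ such distances, so (ii) also fails with probability at most $1/4$.

*Overlap of the singular vectors.* Write $\mathcal G=\mathcal G_S$ and $\sigma=\sigma_{\min}(\mathcal G)$. Let $V$ and $\psi=(\psi_i)_{i\in S}$ be unit right and left singular vectors for $\sigma$. Split $V$ into its first $d_0$ rows $V_0$ and its remaining rows $V_1$. We claim that there is a deterministic $\varepsilon_0\gtrsim\sigma_0$ such that
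$$\sum_{i\in S}\|\psi_i\|^2\|V_1b_i\|^2\gtrsim\sigma_0^2\qquad\text{on }\mathcal E\cap\{\sigma\le\varepsilon_0\}.\tag{15}$$

First, $\sigma_0\|V_0\|\le\|\mathcal K_SV_0\|\le\sigma+\mathrm{poly}(n)\|V_1\|$. If $\sigma\le\sigma_0/2$, this implies $\|V_1\|\gtrsim\sigma_0$. Let $\mathcal I$ consist of the $h-1$ workers in $S$ with the smallest values of $\|V_1b_i\|$. Applying Lemma 1(a) to $\mathcal I\cup\{i\}$ gives
$$\|V_1b_i\|\gtrsim\sigma_0\qquad\text{for all }i\in S\setminus\mathcal I .$$
It remains to show that $\psi$ is not concentrated on $\mathcal I$.

Fix $i\in\mathcal I$ and $a\in[\ell_0]$. Since $k_B\le k_A$, we have $h-2\le(k_A-2)+(j_0-1)$. We can thus write $\mathcal I\setminus\{i\}=\mathcal I_1\cup\mathcal I_2$ with $|\mathcal I_1|\le k_A-2$ and $|\mathcal I_2|\le j_0-1$. We choose two unit vectors.

- By (ii), there is a unit vector $v_1$ with $F_{i'}v_1=0$ for $i'\in\mathcal I_1$ and $F_iv_1=\vartheta e_a$, where $|\vartheta|\ge1/2$.
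- By Lemma 1(b), there is a real unit vector $v_2$ with $v_2^Tb_{i'}=0$ for $i'\in\mathcal I_2$ and $|v_2^Tb_i|\gtrsim1$.

Let $U$ be the array whose first $d_0$ rows are zero and whose remaining rows are $v_1v_2^T$. On the workers in $\mathcal I$, the vector $\mathcal GU$ has a single nonzero entry. It is in position $(i,a)$ and has modulus $\gtrsim1$. Moreover $\|\mathcal GU\|\lesssim1$ and $|\psi^*\mathcal GU|\le\sigma$. Hence $|\psi_i(a)|\lesssim\sigma+\|\psi_{S\setminus\mathcal I}\|$.

Summing over $(i,a)$ gives $1=\|\psi\|\lesssim\sigma+\|\psi_{S\setminus\mathcal I}\|$. So $\|\psi_{S\setminus\mathcal I}\|\gtrsim1$ once $\sigma$ is below a suitable inverse polynomial. This proves (15).

*Integration by parts.* Let $\omega_\nu$ run over the entries of the $F_i$, $i\in S$. Let $\Pi$ be the orthogonal projection onto the coordinates of $V_1$. Then $\mathcal G(I-\Pi)$ is deterministic, and $\mathcal G\Pi=\sum_\nu\omega_\nu\mathcal L_\nu$ for fixed maps $\mathcal L_\nu$. Put
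$$\mathcal H=(\mathcal G^*\mathcal G+\varepsilon^2I)^{-1},\qquad \mathcal H'=(\mathcal G\mathcal G^*+\varepsilon^2I)^{-1}.$$
Using $\partial\mathcal H/\partial\bar\omega_\nu=-\mathcal H\mathcal L_\nu^*\mathcal G\mathcal H$ and $I-\mathcal G\mathcal H\mathcal G^*=\varepsilon^2\mathcal H'$, we find
$$\frac{\partial}{\partial\bar\omega_\nu}\operatorname{tr}(\mathcal H\mathcal G^*\mathcal L_\nu)=\varepsilon^2\operatorname{tr}(\mathcal H\mathcal L_\nu^*\mathcal H'\mathcal L_\nu)\ge0 .$$
The function being differentiated is smooth and bounded, with bounded first derivatives. We may therefore apply the Gaussian identity $\mathbb E[\omega_\nu\varphi]=\mathbb E[\partial\varphi/\partial\bar\omega_\nu]$, under the unconditioned law. Summing over $\nu$ gives
$$\varepsilon^2\,\mathbb E\sum_\nu\operatorname{tr}(\mathcal H\mathcal L_\nu^*\mathcal H'\mathcal L_\nu)=\mathbb E\operatorname{tr}(\mathcal H\mathcal G^*\mathcal G\Pi)\le\tau\ell_0.\tag{16}$$

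Suppose that $\sigma\le\varepsilon$, and view $V$ as a vector. Then $\mathcal H\succeq VV^*/(2\varepsilon^2)$ and $\mathcal H'\succeq\psi\psi^*/(2\varepsilon^2)$. Hence
$$\varepsilon^2\sum_\nu\operatorname{tr}(\mathcal H\mathcal L_\nu^*\mathcal H'\mathcal L_\nu)\ge\frac1{4\varepsilon^2}\sum_\nu|\psi^*\mathcal L_\nu V|^2=\frac1{4\varepsilon^2}\sum_{i\in S}\|\psi_i\|^2\|V_1b_i\|^2 .$$
For $\varepsilon\le\varepsilon_0$, combining this with (15) and (16) gives $\Pr[\{\sigma\le\varepsilon\}\cap\mathcal E]\lesssim(\varepsilon/\sigma_0)^2$. For $\varepsilon>\varepsilon_0$ the same bound is trivial. Dividing by $\Pr[\mathcal E]\ge1/2$ completes the proof. ∎

### C. Proof of Theorem 1

We use Lemma 1(c) to force blocks of unknowns to be scalar matrices. On such blocks we can run the construction of Example 1, and left and right multiplication agree. Lemma 3 then makes the system square.

Fix a label $(i_0,\Lambda)$. Let $\Gamma=(\gamma_{i\alpha})$ be an $n\times\tau$ matrix with independent entries uniform on the complex unit disc, and let $\Gamma_S$ consist of its rows in $S$. A unit normal to $\tau-1$ rows of $\Gamma_S$ has a coordinate of modulus at least $\tau^{-1/2}$. So the remaining row lies within distance $\varepsilon$ of their span with probability at most $\tau\varepsilon^2$. The norms of the columns of $\Gamma_S^{-1}$ are the reciprocals of these distances. Hence
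$$\Pr[\|\Gamma_S^{-1}\|>\varrho]\le\tau^3/\varrho^2\qquad\text{for all }\varrho>0.\tag{17}$$

*A tall system.* Introduce $k_B\times k_B$ blocks of unknowns $X_\beta$ and $Z_{\beta\alpha}$, for $\beta\in[k_B]$ and $\alpha\in[\tau]$, subject to
$$\sum_\beta e_\beta^TX_\beta=u.\tag{18}$$
We eliminate this constraint as follows. Let $X$ be the stack of the $X_\beta$, and let $\chi$ be the stack of the $e_\beta$. Then (18) reads $\chi^TX=u$. Its solutions are $X=\chi u/k_B+OX'$, where $X'$ is arbitrary and the columns of $O$ are an orthonormal basis of $\chi^\perp$. Let $V_0$ be the stack of $X'$ and all the $Z_{\beta\alpha}$. Since $k_B^2\le\tau<n$, it has $d_0=k_B^2(\tau+1)-1\le n^2$ rows.

For worker $i$, list the rows of
$$N_iX_\beta,\qquad N_iZ_{\beta\alpha},\qquad b_i^T\Bigl(\sum_{\alpha'}\gamma_{i\alpha'}Z_{\beta\alpha'}-\delta_{i,i_0}X_\beta\Bigr)\tag{19}$$
for all $\beta$ and $\alpha$, where $\delta_{i,i_0}$ is the Kronecker delta. There are $k_B^2(\tau+1)+k_B\le\ell_0$ such rows, and we pad the list with zero rows to length $\ell_0$. Every row arises from $V_0$ and $u$ by left multiplication. The list therefore equals $K_iV_0-J_iu$ for matrices $K_i$ and $J_i$ of norm $\lesssim1$.

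*Its smallest singular value.* Take $u=0$, and let $\rho=\|\mathcal K_SV_0\|$. By Lemma 1(c) and the first two families in (19), there are scalars $\zeta_\beta$ and $\zeta_{\beta\alpha}$ with
$$\|X_\beta-\zeta_\beta I\|\lesssim\rho,\qquad \|Z_{\beta\alpha}-\zeta_{\beta\alpha}I\|\lesssim\rho .$$
Equation (18) then gives $|\zeta_\beta|\lesssim\rho$. The third family in (19) gives $\|\Gamma_S(\zeta_{\beta\alpha})_\alpha\|\lesssim\rho$ for each $\beta$. Since $\|X'\|=\|X\|$, we conclude that
$$\sigma_{\min}(\mathcal K_S)^{-1}\lesssim1+\|\Gamma_S^{-1}\|.\tag{20}$$

*The cell.* Draw the $F_i$ of Lemma 3 conditioned on $\mathcal E$, independently of $\Gamma$, and put $G_i=[K_i\ \ F_i]$. For $V$ consisting of $V_0$ above $V_1$, define
$$RV=\sum_\beta e_\beta^T\Lambda\sum_\alpha\gamma_{i_0\alpha}Z_{\beta\alpha}.$$
This is a left multiplication, and all of $G_i$, $J_i$ and $R$ have norm $\lesssim1$.

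A nonnegative random variable $Y$ with $\Pr[Y>\varrho]\le(Y_0/\varrho)^2$ for all $\varrho>0$ satisfies $\mathbb EY^{3/2}\le4Y_0^{3/2}$. We apply this first conditionally on $\Gamma$, using Lemma 3 and (20), and then to (17). This gives
$$\mathbb E\|\mathcal G_S^{-1}\|^{3/2}\lesssim\mathbb E\bigl(1+\|\Gamma_S^{-1}\|\bigr)^{3/2}\lesssim1 .$$
In particular, almost surely every $\Gamma_S$ and every $\mathcal G_S$ is invertible.

It remains to verify (2). Given $S$ and $u=(u_\beta)_\beta$, let $v\in\mathbb C^\tau$ solve $\Gamma_Sv=(\delta_{i,i_0})_{i\in S}$. As in Example 1, $\sum_\alpha\gamma_{i_0\alpha}v_\alpha=x_{i_0}$. Take
$$X_\beta=u_\beta I,\qquad Z_{\beta\alpha}=u_\beta v_\alpha I,\qquad V_1=0 .$$
Then (18) holds. For $i\in S$, every row in (19) gives zero when multiplied by $b_i$. Hence $\mathcal G_SV=\mathcal J_Su$, so $V=\mathcal G_S^{-1}\mathcal J_Su$. Finally,
$$RV=x_{i_0}\sum_\beta u_\beta e_\beta^T\Lambda=x_{i_0}u\Lambda,$$
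which is (2). ∎
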